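\documentclass[twocolumn,amsmath,amssymb,nobibnotes,prl]{revtex4}

\begin{document}

\title{The Shortest Interspike Interval in Networks of Pulse-Coupled Oscillators\\
with Delayed Excitatory Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider finite networks of identical Mirollo-Strogatz oscillators with concave rise function $f$, delay $0<\tau<1$ and total excitatory input $0<\varepsilon<1$ per oscillator, started with no spikes in transit. Wu and Chen proved that every interspike interval exceeds $\tau$ when $f(\tau)+\varepsilon<1$. We give a direct proof, which applies one inequality to a shortest interval. It yields the stronger lower bound $f^{-1}(1-\varepsilon)$, which does not depend on the delay and is attained in every such network. For $f(\tau)+\varepsilon<1$, we also give a short proof, valid for any network size, that two symmetrically coupled oscillators with the same outside inputs keep their firing order.
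\end{abstract}

\maketitle

Pacemaker cells, fireflies and neurons communicate through brief pulses, and the oscillator model of Mirollo and Strogatz \cite{MS} is a standard description of such systems. When pulses take time to travel \cite{Ernst,Timme}, the future of a network depends on the spikes in transit as well as on the present phases. A lower bound on interspike intervals limits the number of these spikes, so it is a natural first step in any rigorous analysis.

Several such bounds are known. For all-to-all networks with suitably bounded phase response, Ashwin and Timme \cite{AT} bounded the eventual number of firings within one delay. Wu and Chen showed that intervals exceed twice the delay in all-to-all networks with small delay and coupling (Lemma 1 of \cite{WC07}). For general normalized coupling, they then found the exact parameter region in which intervals always exceed the delay (Theorem 1 of \cite{WC08}). Their argument is the only proof of that theorem known to us. It compares compositions of phase-jump maps to show that a short interval forces an earlier short interval, follows the resulting chain back to the start of the system, and excludes the last link separately.

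In this Letter, we prove the theorem of \cite{WC08} by looking at a shortest interval and comparing it with the other intervals, instead of with the delay. This removes the chain and the separate treatment of early times, and one integral replaces the jump maps. The same lines give a sharp bound that is independent of the delay. Afterwards we derive the three firing properties stated in \cite{WC08}, the first of which is proved there in detail only for two oscillators.

Some ingredients are old. Limiting the input by allowing one spike per neighbor is a step of \cite{WC07,WC08}. The role of concavity goes back to \cite{MS,Ernst}, and inequality (\ref{key}) below is an integral form of Proposition 2(g) of \cite{WC07}. For nonleaky units, $f(\phi)=\phi$, our bound becomes $1-\varepsilon$, the period of the locked states studied by Hopfield and Herz \cite{HH} and, with delays, by Gerstner \cite{Gerstner}. As we recall, similar spike counting gives the lower bound in that literature, and we claim no novelty for the linear case. None of these results is used in the proofs below.

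The model is that of \cite{WC08}. There are $N$ oscillators with phases $\phi_i(t)\in[0,1]$, which grow at unit speed between events. Oscillator $i$ fires at time $t$ if $\phi_i(t)=1$, and then $\phi_i(t^+)=0$. The strength of the link from $j$ to $i$ is $\varepsilon_{ji}\geq0$, with $\varepsilon_{ji}=0$ if there is no link. Every spike travels for a time $\tau$, so the input to $i$ at time $t$ is
\begin{equation}
J_i(t)=\sum_{j\ \text{fires at}\ t-\tau}\varepsilon_{ji}.\label{input}
\end{equation}
It advances the phase according to
\begin{equation}
f(\phi_i(t))=\min[1,\,f(\phi_i(t^-))+J_i(t)],\label{jump}
\end{equation}
where $f\in C^2[0,1]$, $f'>0$, $f''<0$, $f(0)=0$ and $f(1)=1$. The standing assumptions are: (i) $0<\phi_i(0)\leq1$, and nothing fires before time $0$; (ii) $\varepsilon_{ii}=0$; (iii) $0<\tau<1$; and (iv) $\sum_j\varepsilon_{ji}=\varepsilon$ for each $i$, where $0<\varepsilon<1$. An interspike interval runs from one firing of an oscillator to its next firing.

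These rules produce only finitely many events in bounded time. Indeed, suppose that finitely many firings precede $k\tau$, as is true for $k=0$. Then finitely many arrivals precede $(k+1)\tau$. Between arrivals an oscillator fires with period $1$, so finitely many firings precede $(k+1)\tau$.

Put $\theta=f^{-1}(1-\varepsilon)$. The two regions into which \cite{WC08} divides the parameter square $\mathcal{A}=(0,1)^2$ are
\begin{eqnarray*}
&&\mathcal{A}_1=\{f(\tau)+\varepsilon<1\}=\{\tau<\theta\},\\
&&\mathcal{A}_2=\{f(\tau)+\varepsilon\geq1\}=\{\tau\geq\theta\}.
\end{eqnarray*}

We now prove the bound, in both regions at once. Take any interspike interval, and let $T$ be the time at which it ends. Among the finitely many interspike intervals of all oscillators that lie in $[0,T]$, choose a shortest one. Say it belongs to oscillator $i$ and runs from $s$ to $s+d$.

The spikes that reach $i$ during $(s,s+d]$ were emitted during $(s-\tau,s+d-\tau]$. No oscillator fires twice in this half-open window, since that would give an interspike interval in $[0,T]$ shorter than $d$. Hence the jumps of $f(\phi_i)$ during $(s,s+d]$ add up to at most $\varepsilon$. Also, spikes only advance the phase, so $u\leq\phi_i(s+u)\leq1$ for $0<u\leq d$. Since $f(\phi_i)$ rises from $0$ to $1$ by jumps and drift, and $f'$ is decreasing,
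\begin{eqnarray}
1&\leq&\varepsilon+\int_0^d f'(\phi_i(s+u))\,\mathrm{d}u\nonumber\\
&\leq&\varepsilon+\int_0^d f'(u)\,\mathrm{d}u=\varepsilon+f(d).\label{key}
\end{eqnarray}
Thus $d\geq\theta$, and the interval we started from is at least as long. This completes the proof of

{\it Theorem 1:} Under assumptions (i)--(iv), every interspike interval of every oscillator has length at least $\theta=f^{-1}(1-\varepsilon)$. In particular, if $(\tau,\varepsilon)\in\mathcal{A}_1$, every interspike interval is longer than $\tau$.

The second sentence is the theorem of \cite{WC08}. Lemma 1 of \cite{WC07} follows too, because $f(2\tau)+\varepsilon<1$ means $\theta>2\tau$. The proof of the bound $\theta$ uses only $\sum_j\varepsilon_{ji}\leq\varepsilon$, and it allows each link its own positive delay, of any size. In that case one shifts the window by the delay of the link in question, and uses the smallest delay to see that events do not accumulate.

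The constant $\theta$ cannot be improved: for every network satisfying (i)--(iv) and every oscillator $i$, there are initial phases for which $i$ has an interval of length exactly $\theta$. It is enough to make $i$ fire at some time $s$ and all the other oscillators fire for the first time at $s+\theta-\tau$. Then the first input to $i$ comes at $s+\theta$, has strength $\varepsilon$, and finds $i$ at phase $\theta$, so $i$ fires.

In $\mathcal{A}_2$, this is achieved by $s=\tau-\theta$, $\phi_i(0)=1-s$, and $\phi_j(0)=1$ for $j\neq i$. In $\mathcal{A}_1$, take $s=0$ and $\phi_i(0)=1$. An oscillator that starts at phase $p$, and whose only input is $\varepsilon_{ij}$ at time $\tau$, first fires at time $h_j(p)=1-p$ if $p\geq1-\tau$, and at time
\[
h_j(p)=1+\tau-f^{-1}(\min[1,f(p+\tau)+\varepsilon_{ij}])
\]
if $p\leq1-\tau$. The function $h_j$ is continuous and $h_j(1)=0$. Estimate (\ref{key}) applies to any rise from phase $0$ with total input at most $\varepsilon$, so $h_j(0)\geq\theta$. For each $j\neq i$ we can therefore choose $\phi_j(0)\in(0,1)$ with $h_j(\phi_j(0))=\theta-\tau$. Up to and including the first positive firing time of the network, only the initial spike of $i$ can arrive. That time is therefore $\theta-\tau$, and all $j\neq i$ fire then, as required.

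We turn to the firing properties of \cite{WC08}. Write $t^i_m$ for the $m$-th firing time of oscillator $i$. Call two distinct oscillators $i$ and $j$ a symmetric pair if $\varepsilon_{ij}=\varepsilon_{ji}$ and $\varepsilon_{ki}=\varepsilon_{kj}$ for all $k\neq i,j$. Symmetry alone does not guarantee that pulse-coupled oscillators keep their order \cite{WC08,KKT}. For $(\tau,\varepsilon)\in\mathcal{A}_1$, however, every solution satisfies the following.

{\it Property 1:} For a symmetric pair, $t^i_m\leq t^j_n$ implies $t^i_{m+1}\leq t^j_{n+1}$.

{\it Property 2:} For a symmetric pair, $t^i_m=t^j_n$ implies $\phi_i(t)=\phi_j(t)$ for all $t\geq t^i_m$.

{\it Property 3:} If all phases coincide from some time on, then every interspike interval that begins after that time has length $1+\tau-f^{-1}(f(\tau)+\varepsilon)$.

To prove Property 1, put $a=t^i_m$, $b=t^j_n$, $c=t^j_{n+1}$ and $w=\varepsilon_{ij}$. Suppose that $t^i_{m+1}>c$, so that $i$ does not fire in $(a,c]$. On $(b,c]$, measure the lead of $j$ over $i$ by
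\[
D(t)=\max[0,\,f(\phi_j(t))-f(\phi_i(t))].
\]
We have $D(b^+)=0$. Between arrivals $D$ does not increase, because $\phi_j\geq\phi_i$ implies $f'(\phi_j)\leq f'(\phi_i)$. At an arrival, $f(\phi_i)$ gains the full amount $J_i(t)$, since $i$ does not fire, while $f(\phi_j)$ gains at most $J_j(t)$. Hence
\begin{equation}
D(t)\leq\max[0,\,D(t^-)+J_j(t)-J_i(t)].\label{lead}
\end{equation}
Spikes from the other oscillators cancel in $J_j-J_i$. By Theorem 1, the spikes that $i$ emitted before $a$, and those that $j$ emitted before $b$, have arrived before $b$; moreover $b+\tau<c$. So on $(b,c]$ the only contributions to $J_j-J_i$ are $-w$ at time $b+\tau$ and, if $a+\tau>b$, $+w$ at time $a+\tau$. If $a=b$, they cancel and $D$ stays zero. If $a<b$, then $D\leq w$ before $b+\tau$, and (\ref{lead}) gives $D=0$ from $b+\tau$ on. In either case $D(c)=0$, so $\phi_i(c)\geq\phi_j(c)=1$. Thus $i$ fires at $c$, a contradiction.

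Properties 2 and 3 follow essentially as in \cite{WC08}. If a symmetric pair fires together at time $a$, then Property 1, applied in both directions, shows that all their later firing times agree. Their earlier spikes have arrived before $a$, by Theorem 1. The two oscillators therefore restart from phase $0$ and receive identical inputs after $a$, which gives Property 2. For Property 3, let $s<s'$ be successive firing times of the synchronized network. By Theorem 1, the only input to any oscillator during $(s,s']$ is $\varepsilon$, at time $s+\tau<s'$. It moves the phase from $\tau$ to $f^{-1}(f(\tau)+\varepsilon)$, and the stated value of $s'-s$ follows.

In summary, during a shortest interspike interval an oscillator receives at most one spike from each neighbor, and concavity then forces the length $d$ of the interval to satisfy $f(d)+\varepsilon\geq1$. Under assumptions (i)--(iv), this gives the optimal bound $f^{-1}(1-\varepsilon)$ throughout the parameter square. The region $\mathcal{A}_1$ of Wu and Chen is exactly the set of parameters for which the delay is smaller than this bound.

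\end{document}
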